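\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[sort&compress]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{The exact order of Euclidean distance and of kernel regret\\
in Banach spaces of given type and cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with signals from a Banach space when the signals are known beforehand and the outcomes arrive one at a time. The Aggregating Algorithm applies in this setting, and its regret is governed by the Banach--Mazur distance between the span of the signals and a Euclidean space. For $n$-dimensional subspaces of a space of type $p$ and cotype $q$, the classical estimate of this distance is $O(n^{\delta})$, where $\delta=1/p-1/q$. It is void for $\delta\ge1/2$. We prove that in this whole range the distance is $O\bigl(\sqrt n/(\ln n)^{1-\delta}\bigr)$ and that the estimate is attained. The largest possible distance is thereby determined up to a constant factor for all $1<p\le2\le q<\infty$. So is the best regret of methods that are linear in the outcomes: over $T$ steps its order is $T^{1/2+\delta}$ for $\delta<1/2$ and $T/(\ln T)^{1-\delta}$ for $\delta\ge1/2$. We give applications to function spaces, to classification, and to normed spaces of nearly maximal distance.
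\end{abstract}

\section{Introduction}
A learner has to predict real outcomes $y_1,\ldots,y_T$ one after another. Each outcome comes with a signal from a Banach space $B$. The learner's cumulative square loss $L_T$ is compared with the loss $L_T(f)$ of a functional $f\in B^*$ applied to the signals, and one looks for guarantees
\begin{equation}\label{eq:general}
L_T\le L_T(f)+(Y^2X^2+\|f\|^2)\,R(T),
\end{equation}
where $X$ bounds the norms of the signals and $Y$ bounds the outcomes.

\citet{ZCK2010} obtain such guarantees in the semi-online setting, where all signals are revealed at the start. Their algorithm BLAAR puts a Euclidean norm on the span $E$ of the signals and runs the kernel form of the Aggregating Algorithm. This gives $R(T)=d(E)\sqrt T$, where $d(E)$ is the Banach--Mazur distance from $E$ to the Euclidean space of the same dimension $n$. In a Banach lattice $d(E)$ is controlled by theorems of \citet{Lewis1978} and \citet{Pisier1979a}.

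Without a lattice structure the natural parameters are the type $p$ and the cotype $q$ of $B$. Put $\delta=1/p-1/q$. Then $d(E)=O(n^\delta)$ (\citealp{KRT1980}; \citealp[Proposition 27.4]{Tomczak1989}). A remark of \citet{ZCK2010} records that this is sharp for $\delta<1/2$, and that for $\delta\ge1/2$ it adds nothing to the bound $d(E)\le\sqrt n$ of \citet{John1948}. In the latter range \citet{MW1978} proved that $d(E)=o(\sqrt n)$. Quantitative forms of their theorem find a copy of $\ell_1^k$, with $k$ of order $\ln n$, in every space of nearly maximal distance \citep[see][]{Tomczak1989,LS2026}. The true rate of growth is an old question of the local theory of Banach spaces (see \citealp[\S27]{Tomczak1989}, and \citealp{Salle2016}).

We find this rate. The main result is the inequality
\[
d(E)\le C\,\frac{\sqrt n}{(\ln n)^{1-1/p}\,(\ln n)^{1/q}},\qquad n\ge2,
\]
valid in every space of type $p>1$ and cotype $q<\infty$. Type and cotype each save a power of the logarithm, and the two savings multiply. For every pair with $\delta\ge1/2$ we construct a superreflexive space of type $p$ and cotype $q$ in which the inequality is attained up to a constant. On the critical line $\delta=1/2$, for example, the answer is $\sqrt{n/\ln n}$. The resulting guarantee~\eqref{eq:general} cannot be improved by any algorithm that is linear in the outcomes, whatever kernel it uses.

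Section~\ref{sec:euclid} describes the game and the algorithm. Section~\ref{sec:bounds} states the upper and lower bounds, Section~\ref{sec:appl} gives applications, and Section~\ref{sec:disc} lists open questions. The longer proofs are in the Appendix.

\section{Competing through a Euclidean norm}\label{sec:euclid}
All spaces are real. The game is played as follows.

\begin{protocol}[Semi-online regression]
Reality reveals $T$ and signals $x_1,\ldots,x_T\in B$. For $t=1,\ldots,T$, Learner outputs $\gamma_t\in\R$, and then Reality reveals $y_t\in[-Y,Y]$.
\end{protocol}

We write $L_T=\sum_t(y_t-\gamma_t)^2$ and $L_T(f)=\sum_t(y_t-f(x_t))^2$. For signals from a Hilbert space, the algorithm KAAR with parameter $a>0$ predicts
\begin{equation}\label{eq:KAAR}
\gamma_t=(y_1,\ldots,y_{t-1},0)(aI+K_t)^{-1}k_t,
\end{equation}
where $K_t$ is the Gram matrix of $x_1,\ldots,x_t$ and $k_t$ is its last column.

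\begin{theorem*}[\citealp{Gammerman2004,Vovk2006}]
For every continuous linear functional $g$ on the Hilbert space,
\[
L_T(\mathrm{KAAR})\le L_T(g)+a\|g\|^2+Y^2\ln\det(I+K_T/a).
\]
\end{theorem*}

For a finite-dimensional normed space $E$, the distance $d(E)$ is the least number for which there is a Euclidean norm $|\cdot|$ on $E$ with $|x|\le\|x\|\le d(E)|x|$. By BLAAR we mean KAAR run with such a norm on the span of the signals and with $a=\sqrt T/d(E)$. The next lemma is the argument of \citet{ZCK2010}, which does not use the lattice structure.

\begin{lemma}\label{lem:blaar}
Let the signals span $E$ and satisfy $\|x_t\|\le X$. Then for all $f\in B^*$
\[
L_T(\mathrm{BLAAR})\le L_T(f)+(Y^2X^2+\|f\|^2)\,d(E)\sqrt T.
\]
\end{lemma}
\begin{proof}
The restriction of $f$ to $(E,|\cdot|)$ has norm at most $d(E)\|f\|$, and $\ln\det(I+K_T/a)\le\operatorname{tr}K_T/a\le TX^2/a$. Substitute the value of $a$.
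\end{proof}

\begin{definition}
An algorithm is \emph{linear} if $\gamma_t=\sum_{s<t}W_{ts}y_s$, where the coefficients $W_{ts}$ are arbitrary functions of $x_1,\ldots,x_T$.
\end{definition}

BLAAR is linear by~\eqref{eq:KAAR}. So are KAAR, ridge regression and unconstrained gradient descent with any kernel and parameters chosen from the signals. The feature map of the kernel need not be linear on $B$.

\section{Bounds for spaces of given type and cotype}\label{sec:bounds}
Below $\varepsilon_1,\varepsilon_2,\ldots$ are independent uniform signs and $p'=p/(p-1)$.

\begin{definition}
Let $1<p\le2\le q<\infty$. A Banach space $B$ has \emph{type $p$} if there is a constant $\tau$ such that all finite sequences in $B$ satisfy
\[
\Bigl(\E\bigl\|\textstyle\sum_j\varepsilon_jx_j\bigr\|^2\Bigr)^{1/2}\le\tau\bigl(\textstyle\sum_j\|x_j\|^p\bigr)^{1/p}.
\]
The least such constant is $\tau_p(B)$. The space has \emph{cotype $q$} if the left-hand side is always at least a fixed positive multiple of $(\sum_j\|x_j\|^q)^{1/q}$.
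\end{definition}

Throughout, $p$ and $q$ lie in this range and $\delta=1/p-1/q$. The letters $c$ and $C$ denote positive constants that depend only on $p$, $q$ and the type and cotype constants. Their values may change from line to line. Put
\[
D_\delta(n)=\begin{cases}n^\delta,&\delta<1/2,\\[2pt] \sqrt n\,/\,(\ln en)^{1-\delta},&\delta\ge1/2.\end{cases}
\]
This function is nondecreasing for $n\ge1$.

\begin{theorem}\label{thm:upper}
If $B$ has type $p$ and cotype $q$, then every $n$-dimensional subspace $E$ of $B$ satisfies $d(E)\le C\,D_\delta(n)$.
\end{theorem}

The case $\delta<1/2$ is the classical estimate quoted in the Introduction. The other case is proved in the Appendix. The idea is to take $k$ of order $\ln n$ and add up $k$ random signals with random signs. By type, the sum has norm $O(k^{1/p})$. By cotype, its values on $n$ given functionals can be encoded to within $O(k^{\delta})$ using a small multiple of $k\ln n$ bits. This is too few bits to identify the summands. A Riesz product then exhibits a functional on which the encoding errs by about $k\,d(E)/\sqrt n$.

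\begin{theorem}\label{thm:lower}
For all $p$ and $q$ there is a superreflexive space $B_{p,q}$ of type $p$ and cotype $q$ which, for every $n$, has an $n$-dimensional subspace $E$ with $d(E)\ge c\,D_\delta(n)$.
\end{theorem}

In particular, no bound $O(n^\beta)$ with $\beta<1/2$ holds in general when $\delta\ge1/2$. For $p<2<q$ the space is built from twisted sums of $\ell_q^n$ and $\ell_p^n$, a kind of construction that goes back to \citet{ELP1975} and \citet{KP1979}. The same space gives the lower bound in the next theorem.

\begin{theorem}\label{thm:regret}
\begin{enumerate}[(i)]
\item If $B$ has type $p$ and cotype $q$ and $\|x_t\|\le X$, then for all $f\in B^*$
\[
L_T(\mathrm{BLAAR})\le L_T(f)+C(Y^2X^2+\|f\|^2)\sqrt T\,D_\delta(T).
\]
\item For every $T$ there are signals $x_1,\ldots,x_T$ in the unit ball of $B_{p,q}$ with the following property. For every linear algorithm there are outcomes $y_t\in\{-1,1\}$ and a functional $f$ with $\|f\|\le1$ such that
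\[
L_T\ge L_T(f)+c\sqrt T\,D_\delta(T).
\]
\end{enumerate}
\end{theorem}

Part (i) follows from Lemma~\ref{lem:blaar} and Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} and part (ii) are derived in the Appendix from the following lemma, which is also proved there. For a matrix, $\|\cdot\|$ without a subscript is the spectral norm.

\begin{lemma}\label{lem:example}
There is a superreflexive space $B_{p,q}$ of type $p$ and cotype $q$ with the following property. For every $n$ there are a matrix $V\in\{-1,1\}^{n\times n}$ with $\|V\|\le8\sqrt n$, vectors $x_1,\ldots,x_n\in B_{p,q}$ and functionals $f_1,\ldots,f_n$, with $\|x_j\|,\|f_i\|\le1$, such that
\[
f_i(x_j)=\mu_nV_{ij},\qquad\text{where}\quad c\,D_\delta(n)/\sqrt n\le\mu_n\le1.
\]
\end{lemma}

\section{Applications}\label{sec:appl}

\subsection{Competing with function spaces}
Let $\mathcal B$ be a Banach space of real functions on a set $\mathbf X$, with $|f(x)|\le c_{\mathcal B}\|f\|$ for all $f$ and $x$. The signals are now points of $\mathbf X$. Theorem~3 of \citet{ZCK2010} treats this problem when $\mathcal B$ is a lattice. We need no such assumption.

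\begin{corollary}
If $\mathcal B$ has type $p$ and cotype $q$, then BLAAR applied to the evaluation functionals at $x_1,\ldots,x_T$ satisfies, for all $f\in\mathcal B$,
\[
L_T\le L_T(f)+C(Y^2c_{\mathcal B}^2+\|f\|^2)\sqrt T\,D_\delta(T).
\]
\end{corollary}
\begin{proof}
The space $\mathcal B^*$ has cotype $p'$ and, by the theorem of \citet{Pisier1982} recalled in the Appendix, type $q'$. Since $1/q'-1/p'=\delta$ and $\mathcal B\subseteq\mathcal B^{**}$, Theorem~\ref{thm:regret}(i) applies.
\end{proof}

\subsection{Training a classifier}
Let $\delta\ge1/2$. Suppose that $\|x_t\|\le1$ and that labels $y_t=\pm1$ satisfy $y_tf(x_t)\ge\mu$ for some $f$ of norm $1$. In the Euclidean norm of Theorem~\ref{thm:upper} the margin is at least $c\mu/D_\delta(T)$. By the theorem of \citet{Novikoff1962}, the Perceptron then makes at most
\[
\frac{C\,T}{\mu^2(\ln eT)^{2-2\delta}}
\]
mistakes. This is a small fraction of $T$ once $\ln T$ is a large multiple of $\mu^{-1/(1-\delta)}$.

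No choice of kernel improves this threshold. In Lemma~\ref{lem:example} with $n=T$, every row of $V$ is a labelling with margin $\mu_T\ge c(\ln eT)^{\delta-1}$. Suppose that feature vectors $u_j$ and weight vectors $v_i$ in the unit ball of a Hilbert space realize all these labellings with margin $m$. As in \citet{Forster2002},
\[
mT^2\le\sum_{i,j}V_{ij}\langle v_i,u_j\rangle\le\|V\|\,T.
\]
Thus $m\le8/\sqrt T$, and Novikoff's bound is at least $T/64$. So, in the worst case, kernel margin bounds become informative at sample size $\exp\bigl(\Theta(\mu^{-1/(1-\delta)})\bigr)$.

\subsection{Spaces of nearly maximal distance}
If $d(E)\ge\alpha\sqrt n$, then $E$ contains a good copy of $\ell_1^k$ with $k$ of order $\ln n$. The example $\ell_\infty^n$ shows that this order is optimal. \citet[Problem 51]{LS2026} ask whether a larger $k$ is possible if a copy of $\ell_\infty^k$ is accepted as well. No higher power of $\ln n$ is possible.

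\begin{corollary}
For every $\epsilon>0$ and every $n$ there is an $n$-dimensional space $E$ with $d(E)\ge\sqrt n/8$ and the following property. If a subspace of $E$ is $\lambda$-isomorphic to $\ell_1^k$ or to $\ell_\infty^k$, then $k\le C(\epsilon,\lambda)(\ln en)^{1+\epsilon}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:example} with $q=4$ and with $p\le4/3$ such that $4/p'\le\epsilon$. Take an $n$-dimensional subspace containing the $x_j$ and give it the norm
\[
\|x\|'=\max\bigl\{\|x\|,\ \mu_n^{-1}\max_i|f_i(x)|\bigr\}.
\]
The vectors $x_j$ and the functionals $f_i/\mu_n$ have new norms at most $1$, so the proof of Theorem~\ref{thm:lower} gives $d(E)\ge\sqrt n/8$. The cotype $4$ constant of $E$ is at most $C/\mu_n$. Hence a copy of $\ell_\infty^k$ forces $k^{1/4}\le C\lambda(\ln en)^{1/4+1/p'}$. A randomly signed sum of $k$ unit vectors of $E$ has expected norm at most $Ck^{1/p}+\sqrt{2k\ln2n}$. A copy of $\ell_1^k$ forces this quantity to be at least $k/\lambda$, and then $k\le C(\epsilon,\lambda)\ln en$.
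\end{proof}

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:regret} marks the limit of prediction through a Hilbert space. The average regret of the best linear algorithm decays as a power of $T$ when $1/p-1/q<1/2$. From the critical line on, it decays only as a power of $\ln T$. Nonlinear algorithms show no such transition. Their semi-online regret is controlled by Rademacher averages \citep{CBS2011}, which are $O(T^{1/p})$ under type $p$. In superreflexive spaces, $B_{p,q}$ included, a power rate is available even when the signals are not known beforehand \citep{Vovk2007,SST2011}.

Several questions remain. Our constants are not uniform in $p$ and $q$, so we do not describe the window around $\delta=1/2$. The matrix $V$ is random, and we have no explicit example. Theorem~\ref{thm:regret}(ii) does not cover algorithms that clip their predictions or choose the kernel from past outcomes. Finally, the proof of Theorem~\ref{thm:upper} does not give an efficient way to compute the Euclidean norm.

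\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Put $\kappa=1-\delta=1/p'+1/q\le1$. We use three published results.

\begin{theorem*}[Distance and matrices; \citealp{Pisier1979b}; \citealp{Tomczak1989}, \S27]
If $\dim E=n$, then
\[
d(E)\le2\sup\sum_{i,j=1}^nU_{ij}f_i(x_j).
\]
The supremum is over $n\times n$ matrices with $\|U\|\le1$, vectors $x_j\in E$ with $\sum\|x_j\|^2\le1$, and functionals $f_i\in E^*$ with $\sum\|f_i\|^2\le1$.
\end{theorem*}

\begin{theorem*}[$K$-convexity; \citealp{Pisier1982}]
A space of type $p>1$ is $K$-convex. If it also has cotype $q$, then its dual has type $q'$. The constants depend only on $p$, $q$ and the type and cotype constants.
\end{theorem*}

For an operator $u$, let $\mathcal N(u,\epsilon)$ be the number of balls of radius $\epsilon$ needed to cover the image of the unit ball.

\begin{theorem*}[Duality of entropy; \citealp{AMST2004}]
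If $B$ is $K$-convex, there are $a,b\ge1$, depending only on its $K$-convexity constant, such that $\ln\mathcal N(u,a\epsilon)\le b\ln\mathcal N(u^*,\epsilon)$ for every compact operator $u$ defined on $B$ and every $\epsilon>0$.
\end{theorem*}

Fix $N\ge2$, vectors $x_1,\ldots,x_N\in B$ and functionals $f_1,\ldots,f_N\in B^*$, all of norm at most $1$. Put $A_{ij}=f_i(x_j)$, and let $A_j\in[-1,1]^N$ be the $j$th column of $A$.

\begin{lemma}\label{lem:cover}
For every $\ell>0$ there is a set $\mathcal Z\subset\R^N$ of at most $e^\ell$ points such that every $x$ with $\|x\|\le1$ has some $z\in\mathcal Z$ with $\max_i|f_i(x)-z_i|\le C(\ln N/\ell)^{1/q}$.
\end{lemma}
\begin{proof}
Let $u:B\to\ell_\infty^N$ send $x$ to $(f_i(x))_i$. Then $u^*$ maps the unit ball onto the convex hull of the $\pm f_i$. We use Maurey's sampling argument \citep{Pisier1981}. A point of the hull is the mean of a random element of $\{\pm f_i\}$. By symmetrization, the average of $m$ independent copies lies at expected distance at most $2\tau_{q'}(B^*)m^{-1/q}$ from that point. There are at most $(2N)^m$ such averages. By duality, $\ln\mathcal N(u,Cm^{-1/q})\le bm\ln2N$. Take $m=\lfloor\ell/(b\ln2N)\rfloor$, and take $\mathcal Z=\{0\}$ if $m=0$.
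\end{proof}

We write $\av$ for the uniform average over indices in $\{1,\ldots,N\}$. For an $N\times N$ matrix $H$ put
\[
(A,H)=\av_{i,j}A_{ij}H_{ij},\qquad\|H\|_1=\av_{i,j}|H_{ij}|,
\]
and let $[H]$ be the least number such that
\[
\av_j\bigl|\av_i\psi_iH_{ij}\bigr|\le[H]\,(\av_i\psi_i^2)^{1/2}\qquad\text{for all }\psi\in\R^N.
\]
The next lemma is the main step. It bounds the correlation of $A$ with most of $H$, and leaves a smaller remainder of the same kind as $H$.

\begin{lemma}\label{lem:peel}
Let $0<\beta\le1$ and $0<h\le\ln N$, and let $k\ge1$ be an integer with $k\ln(8/\beta)\le h/1000$. Suppose that $\av_jH_{ij}^2\le1$ for all $i$, that $\|H\|_1\le\beta$, and that $[H]\le e^{-h}$. Then there is a matrix $H'$ with $|H'_{ij}|\le|H_{ij}|$ for all $i,j$ such that
\[
\|H'\|_1\le\beta/4,\qquad[H']\le e^{-h/2},\qquad|(A,H-H')|\le C\beta k^{-\kappa}(\ln N/h)^{1/q}.
\]
\end{lemma}

\begin{proof}
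Put $\Lambda=8/\beta$. Then $\Lambda\ge8$, $\Lambda^k\le e^{h/1000}$ and $h>2000$.

\medskip\noindent\textbf{Step 1: A random sum and its encoding.}
Define
\[
w_{ij}=|H_{ij}|+\beta,\qquad r_i=\av_jw_{ij},\qquad r=\av_ir_i,\qquad\pi_{ij}=w_{ij}/r_i.
\]
Then $\beta\le r_i\le2$ and $\beta\le r\le2\beta$. Also
\begin{equation}\label{eq:pi}
\av_j\pi_{ij}=1,\qquad\av_j\pi_{ij}^2\le\Lambda^2,\qquad\pi_{ij}\ge1/\Lambda.
\end{equation}
Choose a row $i$ with probability $r_i/(Nr)$. Given this row, choose columns $j_1,\ldots,j_{2k}$ independently, each equal to $j$ with probability $\pi_{ij}/N$. With respect to the uniform distribution, $(j_1,\ldots,j_m)$ has density
\[
P_m=\av_i\frac{r_i}{r}\prod_{l\le m}\pi_{ij_l}.
\]
By~\eqref{eq:pi} and convexity, $P_m\ge\Lambda^{-m}$ and $\av P_m^2\le\Lambda^{2m}$.

Let $S=\sum_{l\le2k}\varepsilon_lx_{j_l}$, with signs independent of the columns, and let $\rho=10\tau_p(B)(2k)^{1/p}$. By Chebyshev's inequality, $\Prob(\|S\|>\rho)\le1/100$. Lemma~\ref{lem:cover} gives a random vector $Z\in\R^N$ which is a function of $S$, takes at most $e^{kh/1000}$ values, and satisfies
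\begin{equation}\label{eq:code}
\max_i|f_i(S)-Z_i|\le\eta:=Ck^{1/p}\Bigl(\frac{\ln N}{kh}\Bigr)^{1/q}\qquad\text{whenever }\|S\|\le\rho.
\end{equation}
Since $|f_i(S)|\le2k$, we may truncate and assume $|Z_i|\le2k$.

\medskip\noindent\textbf{Step 2: Good indices.}
For $v\in\R^N$, let $\langle v\rangle$ be its mean under the conditional law of the row given the \emph{first $k$} columns:
\[
\langle v\rangle=\frac1{P_k}\av_i\Bigl(v_i\,\frac{r_i}{r}\prod_{l\le k}\pi_{ij_l}\Bigr).
\]
Vectors are multiplied coordinatewise. Put $\sigma_l=(H_{ij_l}/w_{ij_l})_i\in[-1,1]^N$ and $\sigma_I=\prod_{l\in I}\sigma_l$. Say that an index $l\le k$ \emph{correlates} with $v\in[-1,1]^N$ if $|\langle\sigma_Iv\rangle|>8^{-k}$ for some set $I$ with $l\in I\subseteq\{1,\ldots,k\}$. Put
\[
G_l=\Bigl(\av_i\prod_{m\le k,\ m\ne l}\pi_{ij_m}^2\Bigr)^{1/2}.
\]
Let $J$ be the random set of those $l\le k$ for which all of the following hold:
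\begin{enumerate}[(a)]
\item $\|S\|\le\rho$;
\item $G_l\le\Lambda^{2k+2}$;
\item $l$ correlates neither with the constant vector $1$ nor with any $A_{j_m}$ with $m\le2k$, $m\ne l$;
\item $l$ does not correlate with $Z/(2k)$.
\end{enumerate}
This definition is symmetric in the first $k$ indices. We claim that
\begin{equation}\label{eq:good}
\Prob(k\notin J)\le1/8.
\end{equation}

Condition (a) fails with probability at most $1/100$. So does (b), by Markov's inequality, because $\E G_k\le(\av P_{k-1}^2)^{1/2}(\av G_k^2)^{1/2}\le\Lambda^{2k-2}$.

Now fix $j_1,\ldots,j_{k-1}$ satisfying (b) for $l=k$, and fix $v\in[-1,1]^N$. If $k\in I$, then
\[
P_k\langle\sigma_Iv\rangle=\frac1r\av_i\psi_iH_{ij_k},
\]
where $\psi$ does not depend on $j_k$ and $|\psi_i|\le\prod_{m<k}\pi_{ij_m}$. Hence
\[
\av_{j_k}|\langle\sigma_Iv\rangle|\le\Lambda^{k+1}[H]\,G_k\le\Lambda^{6k}e^{-h}.
\]
Apply Markov's inequality and sum over $I$. The fraction of the values of $j_k$ for which $k$ correlates with $v$ is at most
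\begin{equation}\label{eq:fraction}
2^k8^k\Lambda^{6k}e^{-h}\le\Lambda^{8k}e^{-h}\le e^{-h/2}.
\end{equation}

For (c), condition on all $j_m$ with $m\ne k$. This fixes the $2k$ vectors to be tested. The conditional density of $j_k$ is a convex combination of rows of $\pi$, so its mean square is at most $\Lambda^2$. By~\eqref{eq:fraction} and Cauchy--Schwarz, (b) holds and (c) fails with probability at most $\Lambda(2ke^{-h/2})^{1/2}<1/100$.

For (d) we use Shannon entropy, with natural logarithms. Put
\[
\Delta_l=\ln N-\Ent(j_l\mid Z,j_1,\ldots,j_{l-1})\ge0.
\]
As $Z$ is a function of the sum $S$, the columns $j_1,\ldots,j_{2k}$ are exchangeable given $Z$. Conditioning reduces entropy, so $\Delta_l$ is nondecreasing in $l$. The chain rule and Jensen's inequality give
\[
k\Delta_k\le\sum_{l\le2k}\Delta_l\le\E\ln P_{2k}+\Ent(Z)\le4k\ln\Lambda+\frac{kh}{1000}\le\frac{kh}{200}.
\]
Let $\theta$ be the probability that (b) holds and (d) fails. By~\eqref{eq:fraction}, this is the event that $j_k$ lies in a set of at most $Ne^{-h/2}$ elements determined by $Z,j_1,\ldots,j_{k-1}$. Conditioning on its indicator shows that $\Delta_k\ge\theta h/2-\ln2$. Therefore $\theta<2/100$, which completes the proof of~\eqref{eq:good}.

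\medskip\noindent\textbf{Step 3: The Riesz product.}
Let
\[
Q=\prod_{l\in J}(1+\varepsilon_l\sigma_l)=1+\sum_{\emptyset\ne I\subseteq J}\varepsilon_I\sigma_I,\qquad\varepsilon_I=\prod_{l\in I}\varepsilon_l.
\]
We have $Q\ge0$, and $\langle Q\rangle\le1+2^k8^{-k}$ by (c). Thus $\langle|Q-1|\rangle\le3$. If $J$ is empty then $Q=1$, and otherwise~\eqref{eq:code} holds. In both cases
\[
\Bigl|\Bigl\langle(Q-1)\Bigl(\sum_{m\le2k}\varepsilon_mA_{j_m}-Z\Bigr)\Bigr\rangle\Bigr|\le3\eta.
\]
Expand the left-hand side. A nonempty set $I\ne\{m\}$ contains some $l\ne m$, so $|\langle\sigma_IA_{j_m}\rangle|\le8^{-k}$ by (c). By (d), $|\langle\sigma_IZ\rangle|\le2k8^{-k}$. All these terms contribute at most $2^k\cdot4k\cdot8^{-k}\le1$ in total. Only the terms with $I=\{m\}$ remain, so
\[
\Bigl|\sum_{l\in J}\langle\sigma_lA_{j_l}\rangle\Bigr|\le3\eta+1.
\]
Take expectations and use the symmetry of the first $k$ indices:
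\begin{equation}\label{eq:diag}
\bigl|\E\,\mathbf 1_{\{k\in J\}}\langle\sigma_kA_{j_k}\rangle\bigr|\le\frac{3\eta+1}{k}\le Ck^{-\kappa}\Bigl(\frac{\ln N}{h}\Bigr)^{1/q}.
\end{equation}

\medskip\noindent\textbf{Step 4: The remainder.}
Let $g(j_1,\ldots,j_k)=\Prob(k\notin J\mid j_1,\ldots,j_k)$, and define
\[
\chi_{ij}=\av_{j_1,\ldots,j_{k-1}}\Bigl(g(j_1,\ldots,j_{k-1},j)\prod_{m<k}\pi_{ij_m}\Bigr),\qquad H'_{ij}=\chi_{ij}H_{ij}.
\]
Then $0\le\chi_{ij}\le1$ by~\eqref{eq:pi}. Writing out the density $P_k$ gives the identities
\[
\E\,\mathbf 1_{\{k\in J\}}\langle\sigma_kA_{j_k}\rangle=\frac{(A,H-H')}{r},\qquad
\Prob(k\notin J)=\frac{\av_{i,j}\chi_{ij}w_{ij}}{r}.
\]
Recall that $r\le2\beta$. The first identity and~\eqref{eq:diag} give the required bound on $(A,H-H')$. The second identity and~\eqref{eq:good} give $\|H'\|_1\le\beta/4$. Finally, $g$ lies in $[0,1]$ and does not depend on $i$. So for every $\psi$
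\begin{align*}
\av_j\bigl|\av_i\psi_iH'_{ij}\bigr|
&\le\av_{j_1,\ldots,j_{k-1}}\av_j\Bigl|\av_i\Bigl(\psi_i\prod_{m<k}\pi_{ij_m}\Bigr)H_{ij}\Bigr|\\
&\le[H]\,\Lambda^{k-1}(\av_i\psi_i^2)^{1/2},
\end{align*}
and hence $[H']\le e^{-h/2}$.
\end{proof}

\begin{lemma}\label{lem:matrix}
If $U$ is an $N\times N$ matrix with $\|U\|\le1$, then
\[
\Bigl|\sum_{i,j}U_{ij}A_{ij}\Bigr|\le CN^{3/2}(\ln N)^{-\kappa}.
\]
\end{lemma}
\begin{proof}
Let $H_0=\sqrt N\,U$. Its rows have mean square at most $1$, and $\|H_0\|_1\le1$ and $[H_0]\le N^{-1/2}$. For $t\ge0$ put
\[
\beta_t=4^{-t},\qquad h_t=2^{-t-1}\ln N,\qquad k_t=\Bigl\lfloor\frac{h_t}{1000\ln(8/\beta_t)}\Bigr\rfloor.
\]
As long as $k_t\ge1$, apply Lemma~\ref{lem:peel} to $H_t$ with these parameters and set $H_{t+1}=H_t'$. Its conclusions supply the hypotheses for the next step. In this range $k_t\ge c\ln N/(2^t(t+1))$, and so
\[
|(A,H_t-H_{t+1})|\le C\,4^{-t}\,2^{t(\kappa+1/q)}(t+1)(\ln N)^{-\kappa}.
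\]
Since $\kappa+1/q\le3/2$, these terms sum to at most $C(\ln N)^{-\kappa}$. At the first $t$ with $k_t=0$ we have $\ln N\le C2^t(t+1)\le C4^t$, so that $|(A,H_t)|\le\beta_t\le C/\ln N$. Altogether $|(A,H_0)|\le C(\ln N)^{-\kappa}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\delta\ge1/2$]
Take $U$, $x_j$ and $f_i$ as in the theorem on distance and matrices, and extend the $f_i$ to $B$ by the Hahn--Banach theorem. Replace $x_j$ by $a_j=\lfloor n\|x_j\|^2\rfloor+1$ copies of $\sqrt{n/a_j}\,x_j$. Likewise replace $f_i$ by $b_i=\lfloor n\|f_i\|^2\rfloor+1$ copies of $\sqrt{n/b_i}\,f_i$. All the copies have norm at most $1$, and there are at most $2n$ of each kind. Replace the entry $U_{ij}$ by a $b_i\times a_j$ block with entries $U_{ij}/\sqrt{a_jb_i}$. This preserves the spectral norm and multiplies $\sum U_{ij}f_i(x_j)$ by $n$. Pad with zeros and apply Lemma~\ref{lem:matrix} with $N=2n$. We obtain $d(E)\le C\sqrt n\,(\ln2n)^{-\kappa}$.
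\end{proof}

\subsection*{Construction of the space $B_{p,q}$}
We use three lemmas. The first is a standard estimate for random matrices.

\begin{lemma}\label{lem:sign}
For every $n$ there is $V\in\{-1,1\}^{n\times n}$ such that, for all $1\le s\le n$, every $s\times s$ submatrix has norm at most $\min\{s,\,8\sqrt{s\ln(en/s)}\}$.
\end{lemma}
\begin{proof}
The bound $s$ always holds. Choose the entries independently and uniformly. The norm of a submatrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere, and there is such a net of at most $9^s$ points. By Hoeffding's inequality, each value of the form exceeds $4\sqrt{s\ln(en/s)}$ with probability at most $(en/s)^{-8s}$. The total probability of failure is at most
\[
\sum_{s=1}^n(9en/s)^{2s}(en/s)^{-8s}\le\sum_{s\ge1}(81e^{-6})^s<1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:twist}
Let $p<2<q$. Let $M$ be an $n\times n$ matrix whose $s\times s$ submatrices have norm at most $s^\delta$ for all $s$. Then there is a normed space $B_n$ with a subspace $F_n$ such that $F_n$ is $C$-isomorphic to $\ell_q^n$ and $B_n/F_n$ is isometric to $\ell_p^n$. Moreover, $M_{ij}=f_i(x_j)$ for some $x_j\in B_n$ and $f_i\in B_n^*$ with $\|x_j\|\le1$ and $\|f_i\|\le C$.
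\end{lemma}

\begin{proof}
For $z\in\R^n$ let $z_1^*\ge z_2^*\ge\cdots$ be the moduli of its coordinates, with ties broken by index. Write $z=\sum_az^a$, where $z^a$ keeps the coordinates of ranks $2^a,\ldots,2^{a+1}-1$. Here and below $0\le a\le\log_2n$. Put
\[
\lambda_a(z)=2^{a(1/p-1/2)}\|z^a\|_2\le2^{a/p}z^*_{2^a},\qquad\text{so that}\qquad\sum_a\lambda_a(z)^p\le2\|z\|_p^p.
\]
Split $Mz^a=\Omega_a(z)+\Phi_a(z)$, where $\Omega_a(z)$ keeps the $2^a-1$ coordinates of largest modulus. Any $2^a$ coordinates of $Mz^a$ have Euclidean norm at most $2^{a\delta}\|z^a\|_2$. Therefore
\begin{equation}\label{eq:split}
\|\Omega_a(z)\|_2\le2^{a(1/2-1/q)}\lambda_a(z),\qquad\|\Phi_a(z)\|_\infty\le2^{-a/q}\lambda_a(z).
\end{equation}
The map $\Phi=\sum_a\Phi_a$ is odd and satisfies $\|\Phi(z)\|_\infty\le C\|z\|_p$. On the unit vectors, $\Phi(e_j)=Me_j$.

Let $B_n$ be $\R^n\times\R^n$ with unit ball equal to the closed convex hull of
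\[
\{(y,0):\|y\|_q\le1\}\ \cup\ \{(\Phi(z),z):\|z\|_p\le1\}.
\]
Put $F_n=\R^n\times\{0\}$, $x_j=(Me_j,e_j)$ and $f_i(y,z)=y_i$. All the assertions are immediate except the inequality $\|y\|_q\le C\|(y,0)\|$. Every point of norm less than $1$ is a finite convex combination of the generating points. So it suffices to prove the following statement: if $z$ is a finitely supported random vector with $\|z\|_p\le1$ and $\E z=0$, then $v=\E\Phi(z)$ has $\|v\|_q\le C$.

Let $\bar\lambda_a=\E\lambda_a(z)$. Then $\|\bar\lambda\|_q\le\|\bar\lambda\|_p\le2$. Fix $s=2^b\le n$ and put
\[
u=\sum_{a\le b}\E z^a=-\sum_{a>b}\E z^a.
\]
These two expressions give, respectively,
\[
\|u\|_1\le\sum_{a\le b}2^{a/p'}\bar\lambda_a,\qquad\|u\|_2\le\sum_{a>b}2^{-a(1/p-1/2)}\bar\lambda_a.
\]
Cut $u$ into blocks of $s$ coordinates in order of decreasing modulus. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt s$. Hence any $s$ coordinates of $Mu$ have Euclidean norm at most $s^\delta(\|u\|_2+\|u\|_1/\sqrt s)$. Now restrict the identity
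\[
v=Mu-\sum_{a\le b}\E\Omega_a(z)+\sum_{a>b}\E\Phi_a(z)
\]
to the $s$ largest coordinates of $v$, whose Euclidean norm is at least $\sqrt s\,v_s^*$. Using~\eqref{eq:split} we get
\begin{align*}
2^{b/q}v^*_{2^b}\le{}&\sum_{a\le b}\bigl(2^{-(b-a)/p'}+2^{-(b-a)(1/2-1/q)}\bigr)\bar\lambda_a\\
&+\sum_{a>b}\bigl(2^{-(a-b)(1/p-1/2)}+2^{-(a-b)/q}\bigr)\bar\lambda_a.
\end{align*}
Since $1<p<2<q<\infty$, the right-hand side is the convolution of $\bar\lambda$ with a summable sequence. By Young's inequality, $\|v\|_q^q\le\sum_b2^b(v^*_{2^b})^q\le C$.
\end{proof}

The third lemma is a special case of a theorem of \citet{Kalton1981}. We include the short proof.

\begin{lemma}\label{lem:three}
If a closed subspace $F$ of $B$ has type $2$ and $B/F$ has type $p<2$, then $B$ has type $p$.
\end{lemma}
\begin{proof}
Let $\tau$ be the best type $p$ constant of $B$ for sequences of at most $m$ vectors. Take such a sequence with $\sum\|x_j\|^p=1$, and fix an integer $L$. At most $L$ of the vectors have $\|x_j\|^p>1/L$. Divide the others into at most $L+1$ groups, each with $\sum\|x_j\|^p\le2/L$.

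Let $S$ be the randomly signed sum of one group. Let $\tilde S$ be the image of $S+F$ under a fixed odd lifting $B/F\to B$ that at most doubles norms. The $L_2$ norm of $\tilde S$ is at most $2\tau_p(B/F)$. The differences $S-\tilde S$ lie in $F$, are symmetric, are independent across groups, and have $L_2$ norms at most $3\tau(2/L)^{1/p}$. Thus
\[
\tau\le L+2(L+1)\tau_p(B/F)+3\tau_2(F)\sqrt{L+1}\,(2/L)^{1/p}\,\tau.
\]
For large $L$ the last term is at most $\tau/2$. This bounds $\tau$ independently of $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Take $V$ from Lemma~\ref{lem:sign}. If $p=2$, use $\ell_q$, let $x_j$ be the $j$th column of $V$ divided by $n^{1/q}$, and let $f_i$ be the coordinate functionals. If $q=2$, use $\ell_p$, let $x_j=e_j$, and let $f_i$ be the $i$th row of $V$ divided by $n^{1/p'}$. In both cases $\delta<1/2$ and $\mu_n=n^{\delta-1/2}$.

Now let $p<2<q$, and put
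\[
K_n=\max_{1\le s\le n}s^{-\delta}\min\bigl\{s,\ 8\sqrt{s\ln(en/s)}\bigr\}.
\]
If $\delta<1/2$, then $K_n\le Cn^{1/2-\delta}$. If $\delta\ge1/2$, then treating $s\le\ln en$ and $s>\ln en$ separately gives $K_n\le8(\ln en)^{1-\delta}$. In both cases $K_n\le C\sqrt n/D_\delta(n)$. Apply Lemma~\ref{lem:twist} to $M=V/K_n$ and divide the functionals by $C$. This gives $\mu_n=1/(CK_n)$.

Let $B_{p,q}$ be the $\ell_2$-sum of the spaces $B_n$, and let $F$ be the $\ell_2$-sum of the subspaces $F_n$. Then $F$ is isomorphic to $(\sum\ell_q^n)_2$, which has type $2$. The quotient is $(\sum\ell_p^n)_2$, which has type $p$. By Lemma~\ref{lem:three}, $B_{p,q}$ has type $p$.

In the dual space, $F^\perp=(\sum\ell_{p'}^n)_2$ has type $2$, and the quotient $F^*$ has type $q'<2$. So $B_{p,q}^*$ has type $q'$, and therefore $B_{p,q}$ has cotype $q$. Finally, a space with a superreflexive subspace and a superreflexive quotient by that subspace is superreflexive \citep{ELP1975}.
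\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:regret}(ii)}
Both proofs use the objects of Lemma~\ref{lem:example}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $E$ be an $n$-dimensional subspace containing $x_1,\ldots,x_n$. Let $|\cdot|$ be a Euclidean norm on $E$ with $|x|\le\|x\|\le d(E)|x|$. Applying $f_i$ shows that $\|\sum_jV_{ij}x_j\|\ge\mu_nn$ for every $i$. Hence
\[
\mu_n^2n^3\le d(E)^2\sum_i\Bigl|\sum_jV_{ij}x_j\Bigr|^2\le d(E)^2\|V\|^2\sum_j|x_j|^2\le64\,d(E)^2n^2,
\]
and so $d(E)\ge\mu_n\sqrt n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}(ii)]
Take $n=T$. We construct random outcomes that are exactly uncorrelated, yet coincide with a row of $V$ with constant probability.

The matrix $\Gamma=V^\top V/T-I$ has zero diagonal, entries in $[-1,1]$, and norm at most $64$. Let $\theta=1/128$, and let $\Sigma$ have entries $\sin(\pi\theta\Gamma_{st}/2)$. The spectral norm is submultiplicative for entrywise products, so $\|\Sigma\|\le\sinh(\pi/4)<1$. Thus $I-\Sigma$ is the covariance matrix of a centred Gaussian vector. By the arcsine formula, the signs $\zeta_t$ of its coordinates satisfy $\E\zeta_s\zeta_t=-\theta\Gamma_{st}$ for $s\ne t$.

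With probability $1/(1+\theta)$, let $y=\zeta$ and $f=0$. With the remaining probability $1/129$, choose $i$ uniformly, let $y$ be the $i$th row of $V$, and let $f=f_i$. Then $\E y_sy_t=0$ for $s\ne t$. So every linear algorithm has $\E y_t\gamma_t=0$, and hence $\E L_T\ge T$. On the other hand, $L_T(f)=T$ in the first case, and $L_T(f)=T(1-\mu_T)^2\le T-\mu_TT$ in the second. Therefore
\[
\E\bigl(L_T-L_T(f)\bigr)\ge\mu_TT/129\ge c\sqrt T\,D_\delta(T),
\]
and some realization of $(y,f)$ has regret at least this large.
\end{proof}

\end{document}
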